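\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dx}{\mathrm{d}\mathbf{x}}
\newcommand{\dy}{\mathrm{d}\mathbf{y}}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\DeclareMathOperator{\Tr}{Tr}

\title{Characterizing Boundary Conditions in Deep Convolutional Networks:\\
A Sharp Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU convolutional networks at initialization are usually analyzed with periodic boundary conditions, since the border is only a fraction $O(1/n)$ of an image of side $n$. In that setting, Labatie (2019) described a collapse in which the signal becomes one-dimensional and each ReLU unit is always on or always off. We determine how far this collapse extends to other boundary conditions. A padding selects a stationary profile of signal energy, and the limiting angle between two positions is the power $2/3$ of the difference between the logarithmic slopes of this profile, up to an explicit factor and a small error. We deduce: (i) for every non-amplifying padding, two random positions end up disagreeing on a fraction $O(n^{-2/3})$ of their ReLU gates; (ii) zero-padding attains this bound, its channels encode absolute position as a fractional Brownian field of Hurst index $2/3$, and its effective rank settles at $1+\Theta(n^{-4/3})$, with explicit constants. The results on zero-padding hold at widths and depths polynomial in $n$.
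\end{abstract}

\section{Introduction}

Convolutional networks are most often built with zero-padding, whereas their behaviour at large depth is most often studied on a torus \citep{Xiao18,Labatie19}. The discrepancy looks harmless, because a single layer only feels the boundary at a small fraction of positions. Statements about infinite depth, however, give the boundary unlimited time to act.

The analysis of \citet{Labatie19} raises this issue directly. For periodic networks without normalization or skip-connections, it proves that if the geometric increments of the normalized sensitivity tend to $1$, then the layers become pseudo-linear and, under a moment assumption, the effective rank of the signal tends to $1$. Its Appendix B.5 argues that periodicity can be relaxed when the image is much larger than the kernel. Its Appendix A nevertheless reports that with zero-padding on $16\times16$ feature maps the effective rank settles near $2$, and attributes this to new directions created by the padding. The size of this effect, its dependence on $n$, and whether another padding could make it larger were left undetermined.

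Earlier work approaches these questions from three sides. (i) At fixed depth and infinite width, the covariance recursion is known and can accommodate padding \citep{Garriga19,Novak19,Bassetti26}. (ii) At large depth, ReLU is known to drive angles to zero in fully-connected networks \citep{Hayou19,Jakub23}, while \citet{Nachum22} showed that the contraction in a convolutional layer depends on how the inputs distribute their norm over patches. (iii) Experiments and layer-wise calculations show that zero-padding reveals absolute position and creates spatial artifacts \citep{Islam20,Kayhan20,Alsallakh21,Xu21}. We know of no previous description of the large-depth covariance of a zero-padded ReLU network, and of no bound on it that holds across paddings.

Our first contribution is a formula for the limiting angle between two positions, valid for every non-amplifying padding and down to adjacent pixels. It shows that no such padding keeps interior positions further apart than $O(n^{-2/3})$.

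Our second contribution is the matching lower bound. We solve the case of zero-padding as $n\to\infty$ and find that neither pathology occurs. The departure from pseudo-linearity, measured on the gates, has order $n^{-2/3}$, which is much larger than the fraction of border pixels.

\section{Propagation}
\label{S:propagation}

\textbf{Padding.} Positions range over $\Lambda=\{1,\dots,n\}^d$. The kernel has odd extent $K$, with $3\le K\le n$, and offsets $S=\{-\frac{K-1}2,\dots,\frac{K-1}2\}^d$. A \emph{padding} is a pair of maps $\tau:\Z^d\to\Lambda$ and $\gamma:\Z^d\to[0,1]$ such that $\tau(\alpha)=\alpha$ and $\gamma(\alpha)=1$ on $\Lambda$. A position $\alpha$ outside the image receives a copy of the pixel $\tau(\alpha)$, multiplied by the gain $\gamma(\alpha)$. Periodic, reflective and replicate paddings have $\gamma\equiv1$. Zero-padding has $\gamma=0$ outside $\Lambda$.

\textbf{Signal and Noise.} Layer $l$ has $N_l$ channels and weight matrices $\omega^l_s\in\R^{N_l\times N_{l-1}}$, $s\in S$. With $\phi=\max(\cdot,0)$ and the convention $\phi'(0)=1/2$, the signal $\x^0=\x$ and an independent centered white noise $\dx^0=\dx$ evolve as
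\begin{align*}
\y^l_\alpha&=\sum_{s\in S}\gamma(\alpha+s)\,\omega^l_s\,\x^{l-1}_{\tau(\alpha+s)}, & \x^l&=\phi(\y^l),\\
\dy^l_\alpha&=\sum_{s\in S}\gamma(\alpha+s)\,\omega^l_s\,\dx^{l-1}_{\tau(\alpha+s)}, & \dx^l&=\phi'(\y^l)\odot\dy^l .
\end{align*}
These are the \emph{vanilla nets} of \citet{Labatie19}, with a general padding.

\textbf{Scope.} The input $\x$ follows any distribution supported on $M<\infty$ nonzero tensors. We write $N=\min_{l\ge1}N_l$.

\section{Data Randomness}
\label{S:data}

Under an expectation, the positions $\alpha,\beta$ and the channel $\rc$ are independent and uniform, and $\x'$ is an independent copy of $\x$. From \citet{Labatie19} we take the following quantities.

-- The \emph{moments} $\nu_2(\x^l)=\E_{\x,\alpha,\rc}[(\x^l_{\alpha,\rc})^2]$ and $\mu_2(\x^l)=\E_\rc\mathrm{Var}_{\x,\alpha}[\x^l_{\alpha,\rc}]$, as well as $\mu_2(\dx^l)=\E_{\x,\dx,\alpha,\rc}[(\dx^l_{\alpha,\rc})^2]$.

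-- The \emph{effective rank} $\reff(\x^l)$, which is the trace divided by the spectral norm of the covariance matrix of $\x^l_\alpha\in\R^{N_l}$ with respect to $\x,\alpha$. The pathology of one-dimensional signal is $\reff(\x^l)\to1$.

-- The \emph{increment of normalized sensitivity} $\delta\chi^l$, which is the ratio of the values of $(\mu_2(\dx^l)/\mu_2(\x^l))^{1/2}$ at layers $l$ and $l-1$.

We also need two further quantities.

-- The \emph{gate disagreement} $D^l=\mathbb{P}_{\x,\x',\alpha,\beta,\rc}[\y^l_{\alpha,\rc}\,\y'^{\,l}_{\beta,\rc}<0]$. It vanishes when no channel changes sign over the data, which is the mechanism of pseudo-linearity.

-- The \emph{amplitude} $a^l(\x)=\E_{\alpha,\rc}[(\x^l_{\alpha,\rc})^2]^{1/2}$ and the ratio $\kappa^l=\E_\x[a^l(\x)]^2/\E_\x[a^l(\x)^2]\in[0,1]$. A single input has $\kappa^l=1$.

\section{Model Parameters Randomness}
\label{S:parameters}

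The entries of the $\omega^l_s$ are independent with law $\mathcal N(0,2/(K^dN_{l-1}))$, as in \citet{He15}.

\textbf{Energy Profile.} In expectation, one layer acts on the signal energy at each position through the matrix
\[
(Pq)(\alpha)=K^{-d}\sum_{s\in S}\gamma(\alpha+s)^2\,q(\tau(\alpha+s)).
\]
It is nonnegative, its row sums are at most $1$, and $P^n$ is positive. Let $\lambda\in(0,1]$ be its Perron eigenvalue and $h>0$ the eigenvector with $\E_\alpha h(\alpha)=1$. We call $h$ the \emph{energy profile}. Let $T\ge n$ be an integer such that
\begin{equation}
P^T(\alpha,\beta)\,P^T(\alpha',\beta')\le e\,P^T(\alpha,\beta')\,P^T(\alpha',\beta)\qquad\text{for all }\alpha,\beta,\alpha',\beta'.
\label{E:T}
\end{equation}
Here $P^T$ is the $T$-th power of $P$. Such a $T$ exists by the Perron--Frobenius theorem.

\textbf{Limiting Angles.} Under the profile $h$, the share of the energy of the receptive field of $\alpha$ that lies at offset $s$ is
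\[
p_\alpha(s)=\frac{\gamma(\alpha+s)^2\,h(\tau(\alpha+s))}{K^d\,\lambda\,h(\alpha)} .
\]
This probability vector describes one step of the Doob transform of $P$. With $J(\theta)=\frac1\pi(\sin\theta+(\pi-\theta)\cos\theta)$ the kernel of \citet{Cho09}, consider the equation
\begin{equation}
\cos\theta(\alpha,\beta)=\sum_{s\in S}\sqrt{p_\alpha(s)p_\beta(s)}\;J\big(\theta(\tau(\alpha+s),\tau(\beta+s))\big).
\label{E:fixed}
\end{equation}

\begin{Theorem}[deep limit at finite width]
\label{T:limit}
\emph{[\ref{A:limit}]}
Eq.~\eqref{E:fixed} has a unique solution $\theta:\Lambda^2\to[0,\pi/2]$. Set
\[
\Gamma(\alpha,\beta)=\sqrt{h(\alpha)h(\beta)}\,J(\theta(\alpha,\beta)),\qquad D_n=\tfrac1\pi\,\E_{\alpha,\beta}[\theta(\alpha,\beta)].
\]
There are absolute constants $c,C>0$ such that, for every $L$ and $\eta\in(0,c]$, the following holds with probability at least $1-CLM^2n^{2d}\exp(-cN\eta^2/T^2)$. For all $4T\le l\le L$, all inputs $\x,\x'$ in the support and all $\alpha,\beta$, with $e_l=(T/l)^2+\eta^{2/3}$:
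\begin{enumerate}
\item[(i)] given the previous layers, the correlation of $\y^l_{\alpha,\rc}$ and $\y'^{\,l}_{\beta,\rc}$ is within $Ce_l$ of $\cos\theta(\alpha,\beta)$;
\item[(ii)] $\E_\rc[\x^l_{\alpha,\rc}\x'^{\,l}_{\beta,\rc}]/(a^l(\x)a^l(\x'))$ is within $Ce_l\sqrt{h(\alpha)h(\beta)}$ of $\Gamma(\alpha,\beta)$;
\item[(iii)] $|D^l-D_n|\le C\sqrt{e_l}$.
\end{enumerate}
\end{Theorem}

\textbf{Discussion.} For fixed $n$ and accuracy, the depth $L$ may be exponential in the width. The limit retains only the amplitude of each input, and all remaining geometry is determined by the padding. When $\gamma\equiv1$, the profile is constant, every $p_\alpha$ is uniform, and $\theta\equiv0$. This agrees with the observation of \citet{Labatie19} that reflective and periodic conditions behave alike.

\section{Arbitrarily Padded Nets}
\label{S:arbitrary}

Let $m(\alpha)=\min_i\min(\alpha_i,n+1-\alpha_i)$ be the distance to the outside of the image. We write $\nabla$ for the vector of forward differences and $|\cdot|$ for the Euclidean norm, and we set
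\[
c_K=\big((K^2-1)/32\big)^{1/3}.
\]

\begin{Theorem}[two-thirds law]
\label{T:law}
\emph{[\ref{A:law}]}
There are constants $m_0,C$ depending only on $K,d$ with the following property. For any $n$, any padding and any $\alpha\ne\beta$, put $m=\min(m(\alpha),m(\beta))$ and $\epsilon=\min(|\alpha-\beta|,m)/m^2$. If $m\ge m_0$, then
\begin{equation}
\Big|\,\theta(\alpha,\beta)-\pi^{1/3}c_K\,\big|\nabla\log h(\alpha)-\nabla\log h(\beta)\big|^{2/3}\Big|\le C\sqrt{\epsilon/m}.
\label{E:law}
\end{equation}
Moreover, without restriction on $m$,
\begin{equation}
\theta(\alpha,\beta)\le C\epsilon^{2/3}\le Cm^{-2/3},\qquad D_n\le Cn^{-2/3}.
\label{E:upper}
\end{equation}
\end{Theorem}

\textbf{Effect of the Convolution.} Suppose that all pixels have parallel feature vectors, with squared norms given by $h$. Two receptive fields are still not parallel if they distribute their energy differently over the offsets. The convolution therefore increases $1-\cos\theta$ by about the squared Hellinger distance between $p_\alpha$ and $p_\beta$. This distance is quadratic in the difference between the slopes of $\log h$.

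\textbf{Effect of the Nonlinearity.} ReLU decreases $1-\cos\theta$ by about $\theta^3/(3\pi)$. This cubic term is also responsible for the polynomial decay of angles in fully-connected networks \citep{Hayou19}. The exponent $2/3$ comes from the balance between the two effects.

\textbf{Discussion.} The error in Eq.~\eqref{E:law} is at most $Cm^{-1/6}\epsilon^{2/3}$, so the formula remains informative for adjacent pixels. The assumption $\gamma\le1$ cannot be dropped. Take $d=1$, $K=3$, and replicate padding with a fixed gain $\gamma>1$. Then $h(\alpha)\propto\cosh(\mu(\alpha-\frac{n+1}2))$ with $\mu\to2\log\gamma$. The vectors $p_\alpha$ near $n/4$ and near $3n/4$ have different limits, so Eq.~\eqref{E:fixed} and $J\le1$ keep the corresponding angle bounded away from $0$.

\section{Zero-Padded Nets}
\label{S:zero}

We now show that Eq.~\eqref{E:upper} cannot be improved. In this section $K,d$ are fixed, $n\to\infty$, and $\cot$ acts on each coordinate. Let $\mathcal B$ be the fractional Brownian field of Hurst index $2/3$. This is the centered continuous Gaussian field on $\R^d$ with $\mathcal B(0)=0$ and $\E[(\mathcal B(t)-\mathcal B(t'))^2]=|t-t'|^{4/3}$.

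\begin{Theorem}[angles of zero-padded nets]
\label{T:zero}
\emph{[\ref{A:zero}]}
With zero-padding:
\begin{enumerate}
\item[(i)] For each $\rho\in(0,\frac12)$, uniformly over distinct $\alpha,\beta$ with $m(\alpha),m(\beta)\ge\rho n$,
\[
\frac{\theta(\alpha,\beta)}\pi=(1+o(1))\,c_K\,n^{-2/3}\,\Big|\cot\frac{\pi\alpha}n-\cot\frac{\pi\beta}n\Big|^{2/3}.
\]
\item[(ii)] $n^{2/3}D_n\to c_K\,\E[|2X|^{2/3}]$, where $X\in\R^d$ has independent standard Cauchy coordinates.
\item[(iii)] Let $Y$ be the centered Gaussian field on $\Lambda$ with covariance $\cos\theta$, and let $o$ be a central pixel. The field $n^{2/3}(Y_{\lceil n\xi\rceil}-Y_o)$, $\xi\in(0,1)^d$, converges in finite-dimensional distributions to $\pi c_K\,\mathcal B(\cot\pi\xi)$ and is asymptotically independent of $Y_o$.
\item[(iv)] Eq.~\eqref{E:T} holds for some $T\le n^C$, with $C$ depending only on $K,d$.
\end{enumerate}
\end{Theorem}

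\textbf{Discussion.} In the interior, the angle has order $(|\alpha-\beta|/n^2)^{2/3}$. Up to constants, zero-padding thus separates positions as much as any non-amplifying padding can, at all scales simultaneously. The field $Y$ is the limiting law of the standardized pre-activations of one channel.

For $d=1$ and $K=3$, part (ii) reads $D_n\sim2n^{-2/3}$. For $d=2$, $K=3$ and $n=16$, the leading term of (i) at the points $(\frac14,\frac14)$ and $(\frac34,\frac34)$ of the image is $2^{-7/3}$, or about one gate in five.

To describe the effective rank, let
\[
f(\xi)=\prod_{i=1}^d\Big(\frac\pi2\sin\pi\xi_i\Big)^{1/2},\qquad \bar f=\int f<1,\qquad
I_{jk}=\iint f(\xi)^jf(\xi')^k\,|\cot\pi\xi-\cot\pi\xi'|^{4/3}\,d\xi\,d\xi',
\]
with integrals over $(0,1)^d$. These are finite for $j,k\in\{1,2\}$.

\begin{Theorem}[effective rank and sensitivity of zero-padded nets]
\label{T:rank}
\emph{[\ref{A:rank}]}
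With zero-padding, $\Gamma$ has full rank $n^d$ and $D_n>0$ for every $n\ge K$. There is a deterministic function $r_n$ on $[0,1]$, with $\min r_n>1$, such that on an event with the probability given in Theorem~\ref{T:limit}, for all $4T<l\le L$,
\[
\reff(\x^l)=r_n(\kappa^l)+O(e_l),\qquad\delta\chi^l=1+O(e_l),
\]
provided $e_l$ is below a constant. This constant and the implied ones depend only on $K,d$. Uniformly in $\kappa\in[0,1]$,
\begin{equation}
n^{4/3}\big(r_n(\kappa)-1\big)\;\longrightarrow\;\frac{\pi^2c_K^2}2\cdot\frac{I_{22}-2\kappa\bar fI_{12}+\kappa I_{11}}{(1-\kappa\bar f^2)^2}>0 .
\label{E:rank}
\end{equation}
\end{Theorem}

\textbf{Discussion.} By increasing width and depth, $\delta\chi^l$ can be brought arbitrarily close to $1$, while $\reff(\x^l)-1$ and $D^l$ stay bounded away from $0$. The link between sensitivity and collapse proved by \citet{Labatie19} for periodic nets therefore holds for no fixed $n$ under zero-padding. It is recovered as $n\to\infty$, at rate exactly $n^{-4/3}$ for the effective rank and $n^{-2/3}$ for the gates, whatever the input distribution.

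These asymptotics do not require taking width and depth to infinity first. With $\eta=n^{-6}$ and $l\ge n^2T$, we have $e_l\le2n^{-4}$. This is negligible even compared with the squared angle $n^{-8/3}$ between adjacent interior pixels. By Theorem~\ref{T:zero}(iv), it is enough that $n^C\le l\le L$ and $N\ge n^C\log(LM)$ for a suitable $C=C(K,d)$.

\textbf{Reading the Position.} \citet{Islam20} measured position information by training a readout on the features. At initialization, we can determine the size that a linear readout must have. Let $(Z_\alpha)_{\alpha\in\Lambda}$ be unit vectors with Gram matrix $J(\theta)$, which represent the normalized features in the deep limit.

\begin{Corollary}[cost of a linear position readout]
\label{C:readout}
\emph{[\ref{A:readout}]}
Fix $\rho\in(0,\frac12)$ and consider the positions with $\alpha/n\in[\rho,1-\rho]^d$.
\begin{enumerate}
\item[(i)] For any padding, if $\langle v,Z_\alpha\rangle-\langle v,Z_\beta\rangle\ge1$ at two such positions, then $|v|\ge c(\rho n)^{2/3}$, with $c=c(K,d)>0$.
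\item[(ii)] With zero-padding, for any continuous function $g$ and any fixed tolerance, there is for large $n$ a vector $v$ with $|v|=O(n^{2/3})$ such that $\langle v,Z_\alpha\rangle$ is within this tolerance of $g(\alpha/n)$ at all such positions.
\end{enumerate}
\end{Corollary}

\section{Discussion and Summary}

The influence of a padding at large depth is not measured by the number of pixels it touches. The padding shapes the energy profile over the whole image, and the curvature of $\log h$ then separates positions again at every layer.

-- For paddings that lose no energy, the profile is flat and the limiting angles vanish.

-- For any non-amplifying padding, the gate disagreement is $O(n^{-2/3})$. This is the precision to which the coactivation of ReLU units extends beyond periodic nets.

-- For zero-padding, this order is attained, the limiting features have full rank, and absolute position is linearly readable with a norm of optimal order.

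Our results concern ReLU networks with zero biases, unit stride, centered kernels, and neither normalization nor skip-connections. We have not optimized the polynomial requirements on width and depth, and we have run no simulations. Theorem~\ref{T:rank} explains why the effective rank observed by \citet{Labatie19} stays above $1$, but we do not claim that the asymptotic formula~\eqref{E:rank} is accurate at $n=16$.

\begin{thebibliography}{99}
\small
\bibitem[Alsallakh et~al.(2021)]{Alsallakh21} B.~Alsallakh, N.~Kokhlikyan, V.~Miglani, J.~Yuan, and O.~Reblitz-Richardson. Mind the pad -- CNNs can develop blind spots. \emph{ICLR}, 2021.
\bibitem[Bassetti and De~Palma(2026)]{Bassetti26} F.~Bassetti and V.~De~Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.
\bibitem[Birkhoff(1957)]{Birkhoff57} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85, 1957.
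\bibitem[Cho and Saul(2009)]{Cho09} Y.~Cho and L.~Saul. Kernel methods for deep learning. \emph{NIPS}, 2009.
\bibitem[Garriga-Alonso et~al.(2019)]{Garriga19} A.~Garriga-Alonso, C.~E. Rasmussen, and L.~Aitchison. Deep convolutional networks as shallow Gaussian processes. \emph{ICLR}, 2019.
\bibitem[Hayou et~al.(2019)]{Hayou19} S.~Hayou, A.~Doucet, and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem[He et~al.(2015)]{He15} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers. \emph{ICCV}, 2015.
\bibitem[Islam et~al.(2020)]{Islam20} M.~A. Islam, S.~Jia, and N.~Bruce. How much position information do convolutional neural networks encode? \emph{ICLR}, 2020.
\bibitem[Jakub and Nica(2023)]{Jakub23} C.~Jakub and M.~Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. arXiv:2302.09712, 2023.
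\bibitem[Kayhan and van Gemert(2020)]{Kayhan20} O.~S. Kayhan and J.~van Gemert. On translation invariance in CNNs: Convolutional layers can exploit absolute spatial location. \emph{CVPR}, 2020.
\bibitem[Keller(1957)]{Keller57} J.~B. Keller. On solutions of $\Delta u=f(u)$. \emph{Comm. Pure Appl. Math.}, 10, 1957.
\bibitem[Labatie(2019)]{Labatie19} A.~Labatie. Characterizing well-behaved vs.\ pathological deep neural networks. \emph{ICML}, 2019. arXiv:1811.03087.
\bibitem[Lawler and Limic(2010)]{Lawler10} G.~Lawler and V.~Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem[Levin and Peres(2017)]{Levin17} D.~Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}, 2nd edition. AMS, 2017.
\bibitem[Nachum et~al.(2022)]{Nachum22} I.~Nachum, J.~Haz{\l}a, M.~Gastpar, and A.~Khina. A Johnson--Lindenstrauss framework for randomly initialized CNNs. \emph{ICLR}, 2022.
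\bibitem[Novak et~al.(2019)]{Novak19} R.~Novak et~al. Bayesian deep convolutional networks with many channels are Gaussian processes. \emph{ICLR}, 2019.
\bibitem[Osserman(1957)]{Osserman57} R.~Osserman. On the inequality $\Delta u\ge f(u)$. \emph{Pacific J. Math.}, 7, 1957.
\bibitem[Vershynin(2018)]{Vershynin18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Xiao et~al.(2018)]{Xiao18} L.~Xiao, Y.~Bahri, J.~Sohl-Dickstein, S.~Schoenholz, and J.~Pennington. Dynamical isometry and a mean field theory of CNNs. \emph{ICML}, 2018.
\bibitem[Xu et~al.(2021)]{Xu21} R.~Xu, X.~Wang, K.~Chen, B.~Zhou, and C.~C. Loy. Positional encoding as spatial inductive bias in GANs. \emph{CVPR}, 2021.
\end{thebibliography}

\appendix

\section{Complementary Definitions and Notations}

Constants are absolute in this appendix and in Appendix~\ref{A:limit}, except in the difference estimates quoted below. Elsewhere they depend only on $K,d$ unless stated otherwise.

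\subsection{Angle Defect}

For $\theta\in[0,\pi/2]$, put $u=1-\cos\theta\in[0,1]$, and define
\[
F(u)=1-J(\theta),\qquad \psi(u)=u-F(u)=\tfrac1\pi(\sin\theta-\theta\cos\theta),\qquad c_0=\tfrac{2\sqrt2}{3\pi}.
\]
We have $\psi'(u)=\theta/\pi$, $\psi''(u)=1/(\pi\sqrt{u(2-u)})$, and $\sqrt{2u}\le\theta\le\sqrt{2u}+Cu^{3/2}$. Hence
\begin{equation}
F(0)=0,\quad \tfrac12\le F'\le1,\quad -u^{-1/2}\le F''(u)\le0,\quad c_0u^{3/2}\le\psi(u)\le c_0u^{3/2}+Cu^{5/2}.
\label{E:F}
\end{equation}
As a function of $z=\cos\theta$, the kernel $J$ has second derivative $1/(\pi\sqrt{1-z^2})$. Therefore
\begin{equation}
J=\tfrac1\pi+\tfrac z2+\sum\nolimits_{j\ge1}k_jz^{2j},\qquad k_j>0.
\label{E:series}
\end{equation}
Put $w_{\alpha\beta}(s)=\sqrt{p_\alpha(s)p_\beta(s)}$ and
\[
H(\alpha,\beta)=1-\sum_sw_{\alpha\beta}(s)=\frac12\sum_s\Big(\sqrt{p_\alpha(s)}-\sqrt{p_\beta(s)}\Big)^2.
\]
Eq.~\eqref{E:fixed} is then equivalent to $u=\Phi(u)$, where
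\begin{equation}
\Phi(u)(\alpha,\beta)=H(\alpha,\beta)+\sum_sw_{\alpha\beta}(s)\,F\big(u(\tau(\alpha+s),\tau(\beta+s))\big).
\label{E:Phi}
\end{equation}

\subsection{Quoted Results}

\textbf{Bernstein's Inequality} \citep[Section 2.8]{Vershynin18}. The average of $N$ iid variables with sub-exponential norm $O(1)$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cNt^2}$.

\textbf{Birkhoff Contraction} \citep{Birkhoff57}. For positive vectors, let $d_H(q,q')=\log\max(q/q')-\log\min(q/q')$. A positive matrix whose columns have diameter at most $1$ for $d_H$ maps all nonzero nonnegative vectors into a set of diameter at most $1$. It contracts $d_H$ by a factor at most $\tanh\frac14<\frac12$.

\textbf{Difference Estimates} \citep[Theorem 6.3.8]{Lawler10}. Fix a symmetric, irreducible, finite-range random walk on an integer lattice. There is $C$ such that, for $R$ large enough, a function $g$ harmonic in the ball of radius $R$ around $z$ satisfies $|\nabla g(z)|\le CR^{-1}\sup|g|$. The supremum is over the ball and its outer boundary. If $g\ge0$ there, then $|\nabla g(z)|\le CR^{-1}g(z)$.

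\textbf{Reversible Chains} \citep[Chapters 12 and 13]{Levin17}. The spectral gap of a finite reversible chain $\tilde P$ is at least half the square of its bottleneck ratio. If its stationary law is $\varpi$ and its absolute spectral gap is $g_*$, then $|\tilde P^t(\alpha,\beta)/\varpi(\beta)-1|\le(1-g_*)^t/\min\varpi$.

\section{Details of Section~\ref{S:parameters}: Proof of Theorem~\ref{T:limit}}
\label{A:limit}

\subsection{Existence and Uniqueness}

The map $\Phi$ is continuous, nondecreasing, and preserves $[0,1]^{\Lambda^2}$. Its iterates from $0$ thus increase to a fixed point $u$. By concavity, $|F(a)-F(b)|\le F(|a-b|)$. In the supremum norm, this gives
\begin{equation}
\|\Phi(u')-\Phi(u)\|\le F(\|u'-u\|)\le\|u'-u\|-c_0\|u'-u\|^{3/2},
\label{E:contraction}
\end{equation}
which proves uniqueness. All iterates from $0$ vanish on the diagonal. By Eq.~\eqref{E:series} and the Schur product theorem, the right-hand side of Eq.~\eqref{E:fixed} is positive semidefinite whenever $\cos\theta$ is. So for the fixed point, $\cos\theta$ and $J(\theta)$ are correlation matrices.

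\subsection{Concentration in One Layer}

For an input $\x$, let $q^l(\alpha)=\E_\rc[(\x^l_{\alpha,\rc})^2]$ and $\dot q^l(\alpha)=\E_{\dx,\rc}[(\dx^l_{\alpha,\rc})^2]$. A prime refers to a second input $\x'$, possibly equal to $\x$.

Condition on the layers before $l$. The channels are then iid, and $\y^l_{\alpha,\rc}$ is centered Gaussian with variance $2Pq^{l-1}(\alpha)$. When both variances are positive, let $\cos\theta^l(\alpha,\beta)=1-u^l(\alpha,\beta)$ be the correlation of $\y^l_{\alpha,\rc}$ and $\y'^{\,l}_{\beta,\rc}$. We use three families of channel averages.

-- The product $\x^l_{\alpha,\rc}\x'^{\,l}_{\beta,\rc}$ has mean $VJ(\theta^l(\alpha,\beta))$ \citep{Cho09} and sub-exponential norm $O(V)$, where $V=(Pq^{l-1}(\alpha)\,Pq'^{\,l-1}(\beta))^{1/2}$. It vanishes if $V=0$.

-- The variable $\E_\dx[(\dy^l_{\alpha,\rc})^2]$ is a nonnegative Gaussian quadratic form with mean $2P\dot q^{l-1}(\alpha)$. Thus $\E_\dx[(\dx^l_{\alpha,\rc})^2]$ has sub-exponential norm $O(P\dot q^{l-1}(\alpha))$. If $Pq^{l-1}(\alpha)>0$, its mean is $P\dot q^{l-1}(\alpha)$, by the symmetry $\omega^l\mapsto-\omega^l$ used in \citet{Labatie19}. Otherwise its mean is half of this.

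-- The contribution of a channel to $D^l$ lies in $[0,1]$. When all variances are positive, its mean is $\E_{\x,\x',\alpha,\beta}[\theta^l(\alpha,\beta)]/\pi$.

By Bernstein's inequality and a union bound, with the stated probability all these averages, for all $l\le L$, are within $\eta/T$ of their means, in the respective units $V$, $P\dot q^{l-1}(\alpha)$ and $1$. We work on this event.

\subsection{Convergence of the Profiles}

Entrywise, $q^l=(1+O(\eta/T))Pq^{l-1}$ for all $l$. In particular, all variances are positive for $l\ge n$. We also have $\dot q^l\ge\frac14P\dot q^{l-1}>0$ for all $l$, and $\dot q^l=(1+O(\eta/T))P\dot q^{l-1}$ for $l\ge n$. Hence $q^{l+T}=(1+O(\eta))P^Tq^l$ for $l\ge T$, and likewise for $\dot q$.

By Eq.~\eqref{E:T} and Birkhoff's theorem, for $l\ge2T$ we have $d_H(q^l,h)\le1+C\eta$ and $d_H(q^{l+T},h)\le\frac12d_H(q^l,h)+C\eta$. The same holds for $\dot q$. Consequently,
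\begin{equation}
\frac{q^l(\alpha)}{\E_\beta q^l(\beta)},\ \ \frac{\dot q^l(\alpha)}{\E_\beta\dot q^l(\beta)}\ =\ h(\alpha)\big(1+O(2^{-l/T}+\eta)\big)\qquad(l\ge2T).
\label{E:profile}
\end{equation}

\subsection{Proof Conclusion}

For $j\ge2T$, put $p^j_\alpha(s)=\gamma(\alpha+s)^2q^j(\tau(\alpha+s))/(K^dPq^j(\alpha))$. By Eq.~\eqref{E:profile}, this equals $p_\alpha(s)(1+O(2^{-j/T}+\eta))$. The correlation $\cos\theta^{j+1}(\alpha,\beta)$ is exactly the sum over $s$ of $(p^j_\alpha(s)p'^{\,j}_\beta(s))^{1/2}$ times the cosine between the vectors $\x^j_{\tau(\alpha+s)}$ and $\x'^{\,j}_{\tau(\beta+s)}$. On our event, this cosine is $J(\theta^j(\tau(\alpha+s),\tau(\beta+s)))+O(\eta)$. All these correlations are nonnegative because $\x^j,\x'^{\,j}\ge0$.

Fix $l\ge4T$. It follows that for $l/2\le j<l$,
\[
\|u^{j+1}-\Phi(u^j)\|\le\eta_*=C(2^{-l/(2T)}+\eta).
\]
Let $z_*=(\eta_*/c_0)^{2/3}=O(e_l)$. If $z_*>1$, then (i) is trivial. Otherwise set $z_j=(\|u^j-u\|-z_*)_+$. The function $z-c_0z^{3/2}$ is increasing on $[0,2]$, and $(z_j+z_*)^{3/2}\ge z_j^{3/2}+z_*^{3/2}$. Eq.~\eqref{E:contraction} therefore gives
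\[
z_{j+1}\le z_j-c_0z_j^{3/2}.
\]
As long as $z_{j+1}>0$, this implies $z_{j+1}^{-1/2}\ge z_j^{-1/2}+c_0/2$. Thus $z_l=O(l^{-2})$, which proves (i).

Part (ii) follows from (i), Eq.~\eqref{E:profile} and $|F'|\le1$. Part (iii) follows from (i) because $\arccos$ is $\frac12$-H\"older. \qed

\section{Details of Section~\ref{S:arbitrary}}

\subsection{Lemma on the Energy Profile}

We write $\nabla^j$ for any composition of $j$ coordinate differences.

\begin{Lemma}
\label{L:smooth}
There are $m_1,C$ such that, for any padding, any $\alpha$ with $m=m(\alpha)\ge m_1$ and $j\in\{1,2,3\}$,
\[
|\nabla^jh(\alpha)|\le Cm^{-j}h(\alpha),\qquad|\nabla^j\log h(\alpha)|\le Cm^{-j}.
\]
\end{Lemma}

\begin{proof}
We use the classical lift of an eigenfunction to a harmonic function. Since $0<\lambda\le1$, there is $\mu\ge0$ with $\lambda(1+2\cosh\mu)/3=1$. The positive function $\tilde h(\alpha,t)=h(\alpha)e^{\mu t}$ on $\Lambda\times\Z$ is harmonic, wherever $\alpha+S\subset\Lambda$, for the walk with steps uniform in $S\times\{-1,0,1\}$. This walk depends only on $K,d$.

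The difference estimate for positive functions gives $|\nabla\tilde h|\le C\tilde h/m$ on the ball of radius $m/2$ around $(\alpha,0)$. Chaining this along lattice paths of length $O(m)$ gives $\tilde h\le Ch(\alpha)$ on that ball. Differences of harmonic functions are harmonic, so applying the general estimate up to three times on nested balls proves the first bound.

For the second, let $v=\nabla_ih/h$, so that $\nabla_i\log h=\log(1+v)$. The discrete product and quotient rules give $|\nabla^jv|\le Cm^{-1-j}$ near $\alpha$ for $j=0,1,2$. By Taylor's formula, $\log(1+v)$ obeys the same bounds.
\end{proof}

\subsection{Lemma on Local Balance}

The next lemma is a two-sided discrete estimate in the spirit of \citet{Keller57} and \citet{Osserman57}. It needs no information on the boundary values beyond $0\le u\le1$.

\begin{Lemma}
\label{L:balance}
There are $R_0,C$ with the following property. Let $R\ge R_0$, $U=\{t\in\Z^d:|t|<R\}$ and $u:U+S\to[0,1]$. Suppose that for every $t\in U$,
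\[
u(t)=H(t)+\sum_sw_t(s)F(u(t+s)),
\]
where $w_t\ge0$, $\sum_sw_t(s)=1-H(t)$, $|\sum_sw_t(s)s|\le1/R$, and $0\le H_-\le H(t)\le H_+\le R^{-2}$. Then
\[
(H_-/c_0)^{1/3}-CR^{-2}\le\sqrt{u(0)}\le(H_+/c_0)^{1/3}+CR^{-2}.
\]
\end{Lemma}

\begin{proof}
Let $\zeta(t)=1-|t|^2/R^2$. Since $\zeta(t+s)-\zeta(t)=-(2t\cdot s+|s|^2)/R^2$, we have on $U$
\[
|\zeta(t+s)-\zeta(t)|\le C/R,\qquad\Big|\sum_sw_t(s)\big(\zeta(t+s)-\zeta(t)\big)\Big|\le C/R^2.
\]
Call $t$ \emph{inner} if $\zeta(t)\ge A/R$, where the constant $A$ is large enough that then $\zeta(t+s)/\zeta(t)\in[\frac12,2]$ for all $s$. In particular $t+S\subset U$ for inner $t$. For either choice of sign in $Q_s=(\zeta(t+s)/\zeta(t))^{\pm4}$, Taylor's formula gives at inner points
\begin{equation}
\Big|\sum_sw_t(s)(Q_s-1)\Big|+\sum_sw_t(s)(Q_s-1)^2\le\frac C{R^2\zeta(t)^2}.
\label{E:cutoff}
\end{equation}

\emph{Upper bound.} Let $t$ maximize $\zeta^4u$ on $U$, and write $u,\zeta,H$ for the values at $t$. Then $u(0)\le\zeta^4u$. If $t$ is not inner, this gives $\sqrt{u(0)}\le A^2/R^2$.

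If $t$ is inner, then $u(t+s)\le uQ_s$, with the exponent $-4$. Since $F$ is concave and increasing, $F(u(t+s))\le F(u)+F'(u)u(Q_s-1)$. Inserting this in the equation and using Eq.~\eqref{E:cutoff},
\[
c_0u^{3/2}\le\psi(u)\le H_++Cu/(R\zeta)^2 .
\]
For nonnegative numbers, $z^3\le a^3+bz^2$ implies $z\le a+b$. Hence $\sqrt u\le(H_+/c_0)^{1/3}+C/(R\zeta)^2$. Multiplying by $\zeta^2\le1$ proves the upper bound. In particular, $u(0)^{3/2}\le CR^{-2}$.

\emph{Lower bound.} Now let $t$ minimize $u/\zeta^4$ on $U$, so that $u\le\zeta^4u(0)$. We claim that
\begin{equation}
H_-\le\psi(u(0))+Cu(0)/R^2.
\label{E:claim}
\end{equation}
If $t$ is not inner, this follows from $H_-\le u\le(A/R)^4u(0)$.

If $t$ is inner, then $1\ge u(t+s)\ge uQ_s$, with the exponent $+4$, and $Q_s\in[\frac1{16},16]$. The bounds on $F'$ and $F''$ in Eq.~\eqref{E:F} give
\[
F(u(t+s))\ge F(uQ_s)\ge F(u)+F'(u)u(Q_s-1)-Cu(Q_s-1)^2.
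\]
So $u\ge H+(1-H)F(u)-Cu/(R\zeta)^2$, and thus $H\le\psi(u)+Hu+Cu/(R\zeta)^2$. Since $\psi$ is increasing, $H\le R^{-2}$ and $u\le\zeta^4u(0)$, Eq.~\eqref{E:claim} follows.

Finally, Eq.~\eqref{E:claim}, Eq.~\eqref{E:F} and $u(0)^{5/2}\le Cu(0)/R^2$ yield
\[
H_-\le c_0u(0)^{3/2}+Cu(0)/R^2\le c_0\big(\sqrt{u(0)}+C'R^{-2}\big)^3.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{T:law}}
\label{A:law}

Let $m\ge m_0$, with $m_0$ large, and set $\Delta(t)=\log h(\alpha+t)-\log h(\beta+t)$. For $|t|\le m/4$,
\begin{equation}
|\nabla\Delta(t)|\le C\epsilon,\qquad|\nabla^2\Delta(t)|\le C\epsilon/m.
\label{E:Delta}
\end{equation}
If $|\alpha-\beta|\ge m$, this follows by applying Lemma~\ref{L:smooth} to each term of $\Delta$. Otherwise we sum the differences of the next order along a monotone lattice path from $\alpha+t$ to $\beta+t$. This path has length $O(|\alpha-\beta|)$ and stays in the box $\{m(\cdot)\ge m/2\}$.

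Take $R=(m/\epsilon)^{1/4}$. Since $m^{-2}\le\epsilon\le m^{-1}$, we have $m^{1/2}\le R\le m^{3/4}$, and $R\epsilon/m=R^{-3}$. For $|t|<R$, the receptive fields of $\alpha+t$ and $\beta+t$ lie inside $\Lambda$. The probability vector $p_{\alpha+t}(s)$ is proportional to $h(\alpha+t+s)$, so by Lemma~\ref{L:smooth} it equals $K^{-d}(1+O(1/m))$. The same holds for $p_{\beta+t}$ and for $w_t=w_{\alpha+t,\beta+t}$. As $S$ is symmetric, $|\sum_sw_t(s)s|\le C/m\le1/R$.

By Eq.~\eqref{E:Delta},
\[
\log\frac{p_{\alpha+t}(s)}{p_{\beta+t}(s)}=\Delta(t+s)-\Delta(t)=s\cdot\nabla\Delta(0)+O(R^{-3}).
\]
This quantity is $O(\epsilon)$, so a relative error $O(1/m)$ on it is also $O(R^{-3})$. Therefore
\[
\sqrt{p_{\alpha+t}(s)}-\sqrt{p_{\beta+t}(s)}=\tfrac12K^{-d/2}\big(s\cdot\nabla\Delta(0)+O(R^{-3})\big).
\]
With $\sigma^2=(K^2-1)/12$, we have $K^{-d}\sum_s(s\cdot v)^2=\sigma^2|v|^2$. Thus $H(t)=H(\alpha+t,\beta+t)$ satisfies $\sqrt{H(t)}=\sigma|\nabla\Delta(0)|/\sqrt8+O(R^{-3})$, and $H(t)\le C\epsilon^2\le R^{-2}$. Since $|a^{2/3}-b^{2/3}|\le|a-b|^{2/3}$,
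\[
H(t)^{1/3}=(\sigma^2/8)^{1/3}|\nabla\Delta(0)|^{2/3}+O(R^{-2})\qquad(|t|<R).
\]
By Eq.~\eqref{E:Phi}, Lemma~\ref{L:balance} applies to $u(t)=u(\alpha+t,\beta+t)$. Using $\theta=\sqrt{2u}+O(u^{3/2})$, $u(0)^{3/2}=O(R^{-2})$ and $2^{3/2}/c_0=3\pi$, we obtain
\[
\theta(\alpha,\beta)=(3\pi\sigma^2/8)^{1/3}|\nabla\Delta(0)|^{2/3}+O(R^{-2}).
\]
This is Eq.~\eqref{E:law}, because $3\sigma^2/8=c_K^3$ and $R^{-2}=\sqrt{\epsilon/m}$.

The bound $\theta\le C\epsilon^{2/3}$ follows from Eq.~\eqref{E:Delta} and $\sqrt{\epsilon/m}\le m^{-1/6}\epsilon^{2/3}$. For $m<m_0$ it is trivial, since then $\epsilon\ge m_0^{-2}$. In particular,
\begin{equation}
\theta(\alpha,\beta)\le C\big(m(\alpha)^{-2/3}+m(\beta)^{-2/3}\big).
\label{E:domination}
\end{equation}
Each value of $m(\alpha)$ has probability at most $2d/n$, so $D_n\le Cn^{-2/3}$. \qed

\section{Details of Section~\ref{S:zero}}

\subsection{Lemma on the Profile of Zero-Padding}

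\begin{Lemma}
\label{L:sine}
With zero-padding, $h(\alpha)=\prod_ih_1(\alpha_i)$, where $h_1$ is the profile for $d=1$, and $h(\alpha)\le Cm(\alpha)/n$. Locally uniformly in $\xi\in(0,1)$,
\[
h_1(\lceil n\xi\rceil)\to\tfrac\pi2\sin\pi\xi,\qquad n^2\,\nabla^2\log h_1(\lceil n\xi\rceil)\to-\pi^2/\sin^2\pi\xi .
\]
\end{Lemma}

\begin{proof}
The matrix $P$ is a tensor power, so we may take $d=1$, and we may assume that $n$ is large. Normalize temporarily by $\max h=1$. At a central pixel, $(1-\lambda)h=h-Ph$ is a combination of second differences of $h$. Lemma~\ref{L:smooth} thus gives $1-\lambda\le C/n^2$.

The parabola $v(\alpha)=(\alpha+K)(n+1+K-\alpha)$ is positive on $\Lambda+S$, and its average over $\alpha+S$ is $v(\alpha)-\sigma^2$. Hence $(I-P)v\ge\sigma^2$ on $\Lambda$. In particular $\lambda<1$, and $(I-P)^{-1}=\sum_jP^j$ is nonnegative. It follows that
\[
h=(1-\lambda)(I-P)^{-1}h\le(1-\lambda)v/\sigma^2\le Cm(\cdot)/n.
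\]

By Lemma~\ref{L:smooth}, the rescaled differences $n^j\nabla^jh$, $j\le3$, are bounded on compact subsets of $(0,1)$. By the Arzel\`a--Ascoli theorem, any subsequence has a further subsequence along which $n^2(1-\lambda)\to\mu$ and $n^j\nabla^jh(\lceil n\xi\rceil)\to g^{(j)}(\xi)$ locally uniformly for $j\le2$, for some $C^2$ function $g\ge0$. The eigenvalue equation becomes $\sigma^2g''/2=-\mu g$.

The bound $h\le Cm(\cdot)/n$ forces $g(0+)=g(1-)=0$. It also keeps the rescaled maximizer of $h$ in a fixed compact set, so $\max g=1$. Thus $g(\xi)=\sin\pi\xi$, and the whole sequence converges. The limit of $n^2\nabla^2\log h$ is $(\log g)''$, and returning to $\E_\alpha h=1$ gives the factor $\pi/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{T:zero}}
\label{A:zero}

\textbf{Proof of (i).} We sum the second differences of Lemma~\ref{L:sine} between $\alpha_i$ and $\beta_i$. Their limit has constant sign and is bounded away from $0$, so uniformly
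\[
\nabla_i\log h(\alpha)-\nabla_i\log h(\beta)=(1+o(1))\,\frac\pi n\Big(\cot\frac{\pi\alpha_i}n-\cot\frac{\pi\beta_i}n\Big).
\]
The main term of Eq.~\eqref{E:law} is therefore the announced one. Since $|\cot'|\ge1$, it is at least $c(|\alpha-\beta|/n^2)^{2/3}$. The error term is $O_\rho(|\alpha-\beta|^{1/2}n^{-3/2})$, so the relative error is $O_\rho(n^{-1/6})$.

\textbf{Proof of (ii).} Let $\partial(\xi)$ be the distance from $\xi$ to the boundary of $(0,1)^d$, so that $m(\lceil n\xi\rceil)\ge n\,\partial(\xi)$. By Eq.~\eqref{E:domination}, $n^{2/3}\theta(\lceil n\xi\rceil,\lceil n\xi'\rceil)$ is dominated by the integrable function $C(\partial(\xi)^{-2/3}+\partial(\xi')^{-2/3})$. Part (i) then gives $n^{2/3}D_n\to c_K\E|\cot\pi\xi-\cot\pi\xi'|^{2/3}$, with $\xi,\xi'$ independent and uniform. The coordinates of $\cot\pi\xi$ are independent standard Cauchy variables, so the difference has the law of $2X$.

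\textbf{Proof of (iii).} We have $\E[(Y_\alpha-Y_\beta)^2]=2u(\alpha,\beta)$. By (i), the rescaled field has increment variances converging to $\pi^2c_K^2|\cot\pi\xi-\cot\pi\xi'|^{4/3}$, and $\cot$ vanishes at the center. This determines the limiting covariances. The covariance with $Y_o$ is $-n^{2/3}u(\lceil n\xi\rceil,o)=O(n^{-2/3})$. All variables are centered and jointly Gaussian, which proves the claim.

\textbf{Proof of (iv).} For neighbouring positions, $h(\alpha)\ge\lambda h(\alpha)\ge K^{-d}h(\alpha')$. Together with Lemma~\ref{L:smooth}, this gives $|\log h(\alpha)-\log h(\alpha')|\le C/m(\alpha)$ everywhere. Any position can be joined to the center by a path that visits each level of $m$ a bounded number of times. Hence $n^{-C}\le h\le n^C$.

Since $P$ is symmetric, the chain $\tilde P(\alpha,\beta)=P(\alpha,\beta)h(\beta)/(\lambda h(\alpha))$ is reversible, with stationary law $\varpi\propto h^2$ and $\min\varpi\ge n^{-C}$. It moves to each neighbour with probability at least $K^{-2d}$, so its bottleneck ratio is at least $n^{-C}$. It stays in place with probability at least $K^{-d}$, so its spectrum lies above $-1+2K^{-d}$. Its absolute spectral gap is therefore at least $n^{-C}$.

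For some $n\le T\le n^{C'}$, all ratios $\tilde P^T(\alpha,\beta)/\varpi(\beta)$ thus lie in $[0.9,1.1]$. The cross-ratios in Eq.~\eqref{E:T} are the same for $P^T$ and $\tilde P^T$, and they are at most $(11/9)^2<e$. \qed

\subsection{Proof of Theorem~\ref{T:rank}}
\label{A:rank}

We view kernels as operators on $L^2(\Lambda)$ with the uniform probability measure. Thus $\Tr\Gamma=\E_\alpha\Gamma(\alpha,\alpha)=1$, and the constant function $\one$ has norm $1$. Define
\[
\Pi_\kappa=I-\kappa\,\one\otimes\one,\qquad A_\kappa=\Pi_\kappa^{1/2}\,\Gamma\,\Pi_\kappa^{1/2},\qquad r_n(\kappa)=\Tr A_\kappa/\|A_\kappa\|.
\]

\textbf{Full Rank.} Suppose that $u(\alpha,\beta)=0$ with $\alpha_i<\beta_i$, and let $s$ be the negative of the $i$-th basis vector. By Eq.~\eqref{E:Phi}, $u(\alpha+s,\beta+s)=0$ as long as $\alpha_i>1$. We may therefore assume $\alpha_i=1$. But then $p_\alpha(s)=0<p_\beta(s)$, so $u(\alpha,\beta)\ge H(\alpha,\beta)>0$, a contradiction.

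Hence $0\le\cos\theta<1$ off the diagonal, and $D_n>0$. The entrywise powers of $\cos\theta$ are positive semidefinite and tend to the identity matrix. By Eq.~\eqref{E:series}, $J(\theta)$ is positive definite, and so is $\Gamma$. On the orthogonal complement of $\one$, which has dimension $n^d-1\ge2$, the quadratic forms of $A_\kappa$ and $\Gamma$ agree. The second eigenvalue of $A_\kappa$ is thus at least the smallest eigenvalue of $\Gamma$, and $\min r_n>1$.

\textbf{Expansion of $r_n$.} Put $f_n=\sqrt h$, $\bar f_n=\E_\alpha f_n$ and $b=1-\kappa\bar f_n^2$. By Lemma~\ref{L:sine}, $\bar f_n\to\bar f<1$, so $b$ is bounded below for large $n$. We have
\[
\Gamma=f_n\otimes f_n-\Xi,\qquad\Xi(\alpha,\beta)=f_n(\alpha)f_n(\beta)F(u(\alpha,\beta)).
\]
By Eq.~\eqref{E:domination}, $F(u)\le\theta^2/2\le C(m(\alpha)^{-4/3}+m(\beta)^{-4/3})$. Using $h\le Cm(\cdot)/n$,
\[
\|\Xi\|^2\le\E_{\alpha,\beta}[\Xi(\alpha,\beta)^2]\le C\,\E_\alpha\big[h(\alpha)m(\alpha)^{-8/3}\big]\le\frac C{n^2}\sum_{j\ge1}j^{-5/3}=O(n^{-2}).
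\]
So $A_\kappa$ is a perturbation of norm $O(1/n)$ of a rank-one operator with eigenvalue $b$ and eigenvector $\Pi_\kappa^{1/2}f_n$. This gives
\[
\Tr A_\kappa=b+\kappa\langle\one,\Xi\one\rangle,\qquad
\|A_\kappa\|=b-b^{-1}\langle\Pi_\kappa f_n,\Xi\,\Pi_\kappa f_n\rangle+O(n^{-2}).
\]
Substituting $\Pi_\kappa f_n=f_n-\kappa\bar f_n\one$, we find
\begin{equation}
\Tr A_\kappa-\|A_\kappa\|=b^{-1}\Big(\langle f_n,\Xi f_n\rangle-2\kappa\bar f_n\langle\one,\Xi f_n\rangle+\kappa\langle\one,\Xi\one\rangle\Big)+O(n^{-2}).
\label{E:gap}
\end{equation}
By Theorem~\ref{T:zero}(i), $n^{4/3}\Xi(\lceil n\xi\rceil,\lceil n\xi'\rceil)$ converges pointwise to
\[
\tfrac12\pi^2c_K^2\,f(\xi)f(\xi')\,|\cot\pi\xi-\cot\pi\xi'|^{4/3}.
\]
It is dominated by the integrable function $C(\partial(\xi)^{-5/6}+\partial(\xi')^{-5/6})$, and $f_n$ is bounded. The three inner products in Eq.~\eqref{E:gap}, multiplied by $n^{4/3}$, therefore converge to $\frac12\pi^2c_K^2$ times $I_{22}$, $I_{12}$ and $I_{11}$. Dividing by $\|A_\kappa\|=b+O(1/n)$ proves the convergence in Eq.~\eqref{E:rank}, uniformly in $\kappa$.

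\textbf{Positivity of the Limit.} The numerator in Eq.~\eqref{E:rank} is affine in $\kappa$ and positive at $\kappa=0$, so it suffices to treat $\kappa=1$. Let $W(\xi)=f(\xi)\mathcal B(\cot\pi\xi)$ and $V(\xi)=|\cot\pi\xi|^{4/3}$. Then $\E\|W\|^2_{L^2}=\int f^2V<\infty$, and $W$ has covariance
\[
\tfrac12f(\xi)f(\xi')\big(V(\xi)+V(\xi')-|\cot\pi\xi-\cot\pi\xi'|^{4/3}\big).
\]
The bounded functions $g_1=\one$ and $g_2=(f-\bar f)/(1-\bar f^2)^{1/2}$ form an orthonormal basis of $\mathrm{span}(\one,f)$. Since $\sum_i\langle g_i,f\rangle g_i=f$, the terms containing $V$ cancel in
\[
\E\|W\|^2-\sum_{i=1,2}\E\langle W,g_i\rangle^2=\frac{I_{22}-2\bar fI_{12}+I_{11}}{2(1-\bar f^2)}.
\]
The left-hand side is the mean squared distance from $W$ to $\mathrm{span}(\one,f)$. If it were zero, $W/f$ would almost surely be invariant under $\xi\mapsto1-\xi$, as $f$ is. This would mean $\mathcal B(t)=\mathcal B(-t)$ for all $t$, which is false.

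\textbf{Finite Width.} The expansion for large $n$, and positive definiteness for the finitely many other $n$, give $\Tr A_\kappa\ge\|A_\kappa\|\ge c$ for all $n,\kappa$. We work on the event of Appendix~\ref{A:limit}.

Up to a scalar, the covariance matrix of $\x^l_\alpha$ has the same nonzero spectrum as $\Pi G\Pi$. Here $\Pi$ is the centering projection of $L^2(\x,\alpha)$, and $G$ is the operator with kernel $\E_\rc[\x^l_{\alpha,\rc}\x'^{\,l}_{\beta,\rc}]/\nu_2(\x^l)$. Let $\iota:L^2(\Lambda)\to L^2(\x,\alpha)$ be the isometry $g\mapsto a^l(\x)g(\alpha)/\nu_2(\x^l)^{1/2}$.

By Theorem~\ref{T:limit}(ii), the kernel of $G-\iota\Gamma\iota^*$ is bounded pointwise by $Ce_l\,(\iota f_n)\otimes(\iota f_n)$. Its trace and norm are thus $O(e_l)$, before and after centering. Since $\iota^*\Pi\iota=\Pi_{\kappa^l}$, the operator $\Pi\iota\Gamma\iota^*\Pi$ has the same nonzero spectrum as $A_{\kappa^l}$. We conclude that
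\[
\reff(\x^l)=r_n(\kappa^l)+O(e_l),\qquad\frac{\mu_2(\x^l)}{\nu_2(\x^l)}=\Tr A_{\kappa^l}+O(e_l)=1-\kappa^l\langle\one,\Gamma\one\rangle+O(e_l).
\]

Finally, Eq.~\eqref{E:profile} and $Ph=\lambda h$ show that, for each input, both $a^l(\x)^2=\E_\alpha q^l$ and $\E_\alpha\dot q^l$ are multiplied by $\lambda(1+O(e_l))$ from layer $l-1$ to layer $l$. The same is then true of $\nu_2(\x^l)$ and $\mu_2(\dx^l)$, and $\kappa^l=\kappa^{l-1}+O(e_l)$. By the last display it is also true of $\mu_2(\x^l)$. Hence $\delta\chi^l=1+O(e_l)$. \qed

\subsection{Proof of Corollary~\ref{C:readout}}
\label{A:readout}

We have $|Z_\alpha-Z_\beta|^2=2F(u(\alpha,\beta))\le\theta(\alpha,\beta)^2$, so (i) follows from Eq.~\eqref{E:upper}.

For (ii), consider on the cube $[\rho,1-\rho]^d$ the functions
\[
g_0(\xi)=b_0+\sum_{j=1}^kb_j\,|\cot\pi\xi-\cot\pi\xi_j|^{4/3},\qquad\sum_{j=1}^kb_j=0,
\]
with all $\xi_j$ in the cube. They are dense in the continuous functions. Indeed, take a signed measure that annihilates them, and let $\nu$ be its image under $\xi\mapsto\cot\pi\xi$. Then $\nu$ has total mass zero, and $\int|t-t'|^{4/3}d\nu(t)$ is constant for $t'$ in the image of the cube. Using $|t|^{4/3}=c\int(1-\cos(t\cdot z))|z|^{-d-4/3}dz$, we get
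\[
0=\iint|t-t'|^{4/3}d\nu(t)\,d\nu(t')=-c\int|\hat\nu(z)|^2|z|^{-d-4/3}dz,
\]
so $\nu=0$.

Choose $g_0$ within half the tolerance of $g$, and set
\[
v=b_0Z_o-\frac{2n^{4/3}}{\pi^2c_K^2}\sum_{j=1}^kb_j\big(Z_{\lceil n\xi_j\rceil}-Z_o\big).
\]
Eq.~\eqref{E:upper} gives $|v|=O(n^{2/3})$. Since $\langle Z_\alpha,Z_\beta\rangle=1-F(u(\alpha,\beta))$ and $\sum_{j\ge1}b_j=0$, Theorem~\ref{T:zero}(i) gives $\langle v,Z_\alpha\rangle=g_0(\alpha/n)+o(1)$ uniformly on the cube. \qed

\end{document}
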